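# Minimax Optimality of Orthogonal AMP for Spiked Matrix Models with Arbitrarily Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-one signal is observed in symmetric noise. All that is known about the noise is that it is independent of the signal and that its rows have norm at most one. We construct a polynomial-time variant of orthogonal approximate message passing whose state evolution is the same for every such noise matrix. We also prove a lower bound for all estimators, using a tuned Wishart noise. The two bounds meet under a scalar fixed point condition, which we verify at every signal-to-noise ratio for several families of priors. This gives the exact asymptotic minimax risk. It is obtained from the Gaussian-noise formula by replacing the MMSE with the divergence-free MMSE in the fixed point equation. In particular, Gaussian noise is not least favorable. Without the condition, the guarantee remains optimal for a broad class of iterative algorithms.

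## 1 Introduction

In the spiked matrix model, a signal $x\in\mathbb R^N$ is to be recovered from

$$Y=\frac{\theta}{N}xx^\top+W, \tag{1}$$

where $\theta>0$ and $W$ is symmetric noise. Sharp results for this problem have relied on a specific model for $W$.

**Wigner Noise Model.** For Gaussian (GOE) noise, the Bayes risk and the error of approximate message passing (AMP) equal $\mathsf{mmse}(\gamma)$ at suitable solutions of

$$\gamma=\theta^2\bigl(1-\mathsf{mmse}(\gamma)\bigr), \tag{2}$$

where $\mathsf{mmse}$ is the error in a scalar Gaussian channel [16, 20]. Among noises with i.i.d. entries of a given variance, the Gaussian is the hardest [17, 23].

**Rotationally Invariant Noise Model.** Dependent noise is usually modeled by giving $W$ Haar eigenvectors [1, 2, 10]. Dudeja, Liu and Ma [8] found the optimal iterative algorithm for this model. It is an orthogonal AMP (OAMP) algorithm [18, 24], which alternates a matrix denoiser adapted to the noise spectrum with a *divergence-free* entrywise denoiser. The error of the best divergence-free denoiser is denoted $\mathsf{dmmse}(\gamma)$.

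Rotational invariance describes only one kind of dependence. It excludes repeated rows, localized eigenvectors and most deterministic matrices. This leaves a basic question: *how well can the signal be estimated if the noise has the size of a Wigner matrix but its dependence is arbitrary?*

**Our Contributions.** We let $W$ be any unknown symmetric matrix whose rows have norm at most one. The answer is governed by the smallest solution $\gamma_*$ of

$$\gamma=\theta^2\bigl(1-\mathsf{dmmse}(\gamma)\bigr). \tag{3}$$

- We introduce *whitened OAMP* and prove a state evolution that holds uniformly over all such $W$ (Theorem 1). No assumption is made on the eigenvectors, the spectrum, the operator norm or the individual entries. The algorithm attains error $\mathsf{mmse}(\gamma_*)$ in polynomial time.
- We prove a lower bound for all estimators (Theorem 2). Under a scalar condition it shows that the minimax risk converges to $\mathsf{mmse}(\gamma_*)$. The hardest noise is then rotationally invariant, and it is of Wishart type.
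- For every prior, we determine the cost of dependence at high signal-to-noise ratio (SNR). The effective SNR drops by the factor $1-1/\mathcal J$, where $\mathcal J$ is the Fisher information of the prior (Corollary 2).
- Without the scalar condition, no iterative algorithm in the sense of [8] has a better worst-case guarantee, outside countably many values of $\theta$ (Theorem 3).

**Related Work.** The closest results are universality theorems for AMP. Dudeja, Lu and Sen [9] analyzed the divergence-free iteration of [6] for sign-invariant matrices of bounded norm. They require the entries of $W$ and the off-diagonal entries of $W^2$ to be $O(N^{-1/2+\epsilon})$. The results of [11, 26] require delocalization or a special limiting structure for graph polynomials of $W$. These works identify matrices that behave like a random model, whereas Theorem 1 modifies the algorithm so that no such behavior is needed. Robust AMP [13] treats a different adversary, who corrupts a small set of coordinates of a random matrix. Our question is the spiked-matrix counterpart of Lapidoth's problem of decoding in arbitrary noise of given power [15].

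**Organization.** Section 2 fixes the model, Section 3 states the results, and Section 4 explains the proofs. The remaining details are in the appendices.

**Notation.** For $v\in\mathbb R^N$, let $\|v\|_N=\|v\|/\sqrt N$. For an $N\times N$ matrix $B$, we write $B_i$ for its $i$th row and $\tau(B)=\operatorname{Tr}B/N$. The normalized Frobenius norm is $\|B\|_2=\|B\|_F/\sqrt N$, and $\|B\|_1\le \|B\|_2$ is the nuclear norm divided by $N$. A scalar function acts on eigenvalues in $f(B)$ and on entries in $f[B]$. Entrywise powers are written $B^{\circ l}$. We set $c_K(\lambda)=\max(-K,\min(\lambda,K))$.

## 2 Preliminaries

### 2.1 Signal and Noise Models

As in [8], the statistician also sees side information $a$.

**Assumption 1.** The pairs $(x_i,a_i)$ are i.i.d. copies of $(X,A)\in\mathbb R\times\mathbb R^k$, with $\mathbb EX=0$, $\mathbb EX^2=1$, $\mathbb EX^4<\infty$ and $\mathbb E\operatorname{Var}(X\mid A)\in(0,1)$. The prior and $\theta$ are known. The noise is a deterministic unknown element of

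$$\mathcal W_N=\{W=W^\top\in\mathbb R^{N\times N}:\ \max_i\|W_i\|\le1\}.$$

Random noise independent of $(x,a)$ is covered by conditioning. The minimax risk over all, possibly randomized, estimators is

$$\mathcal E_N=\inf_{\hat x}\ \sup_{W\in\mathcal W_N}\mathbb E\|\hat x(Y,a)-x\|_N^2 .$$

**Remark 1.** Some side information is necessary. Without it, let $W$ be a sum of $K$ independent copies of the spike. This matrix lies in $\mathcal W_N$ with high probability. Exchangeability gives $\mathbb E\|\mathbb E[x\mid Y]\|_N^2\le1/(K+1)$, so $\mathcal E_N\to1$ for every $\theta$.

**Remark 2.** If the noise law is required to be invariant under conjugation by diagonal sign matrices, the assumption $\mathbb EX=0$ can be dropped. Conjugate $Y$ by fresh random signs and append them to $a$. The noise stays independent of the signal, the prior becomes centered, and $\mathsf{mmse}$ is unchanged. The noises in our lower bounds have this invariance. The results therefore also cover priors with nonzero mean and no side information, over this smaller class of noises.

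### 2.2 Gaussian Channels

Let $Z\sim\mathcal N(0,1)$ be independent of $(X,A)$, and let $\mathsf Y_\gamma=\sqrt\gamma X+Z$. Define $V_\gamma=\operatorname{Var}(X\mid \mathsf Y_\gamma,A)$ and

$$\mathsf{mmse}(\gamma)=\mathbb EV_\gamma,\qquad \mathsf{dmmse}(\gamma)=\inf\bigl\{\mathbb E(X-g(\mathsf Y_\gamma,A))^2:\ \mathbb E[Zg(\mathsf Y_\gamma,A)]=0\bigr\}.$$

The SNR parameter of [8] is $\gamma/(1+\gamma)$ in this notation.

**Fact 1.** Let $m_4=\max(3,\mathbb EX^4)$.

1. The function $\mathsf{mmse}$ is strictly decreasing, and $-\frac{d}{d\gamma}\mathsf{mmse}(\gamma)=\mathbb EV_\gamma^2\le m_4/(1+\gamma)^2$.
2. The function $\mathsf{dmmse}$ is continuous and non-increasing, and $1/\mathsf{dmmse}(\gamma)=1/\mathsf{mmse}(\gamma)-\gamma$.
3. The supremum of $(\mathbb EXG)^2$ over $G=g(\mathsf Y_\gamma,A)$, with $g$ Lipschitz, $\mathbb EG=\mathbb EZG=0$ and $\mathbb EG^2=1$, equals $1-\mathsf{dmmse}(\gamma)$.

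The derivative formula is from [12]. Its bound follows by comparison with the linear estimator, whose error is $(X-\sqrt\gamma Z)/(1+\gamma)$. Part 2 is from [18] and [8, Appendix A.2]. For part 3, the projection of $X$ onto the divergence-free functions is centered and has squared norm $1-\mathsf{dmmse}(\gamma)$. Approximate it by a Lipschitz function, subtract a small affine function of $\mathsf Y_\gamma$ to restore the constraints, and normalize.

## 3 Main Results

### 3.1 Whitened OAMP Algorithms

Let $g_0,g_1,\dots$ be Borel functions of $(r,a)$ that are Lipschitz in $r$, uniformly in $a$. Starting from $\gamma_0=0$, put

$$\mathsf G_t=g_t(\mathsf Y_{\gamma_t},A),\qquad \kappa_t=\mathbb EX\mathsf G_t,\qquad \gamma_{t+1}=\theta^2\kappa_t^2 .$$

The denoisers are *admissible* if $\mathbb E\mathsf G_t=\mathbb EZ\mathsf G_t=0$, $\mathbb E\mathsf G_t^2=1$ and $\kappa_t>0$ for all $t$. In that case, expand $\mathbb E[\mathsf G_t\mid Z]=\sum_{l\ge2}b_{t,l}h_l(Z)$ in orthonormal Hermite polynomials and set $k_t(\rho)=\sum_{l\ge2}b_{t,l}^2\rho^l$.

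**Definition 1 (Whitened OAMP).** Fix positive integers $J_0,J_1,\dots$. Clip the entries of $Y$ and then its eigenvalues:

$$Y^\flat=c_{N^{-1/4}}[Y],\qquad \psi_J=\frac1J\sum_{j=1}^Jc_{2^j},\qquad M_t=\frac{\psi_{J_t}(Y^\flat)}{\max(1,\max_i\|Y_i\|)} .$$

Draw independent $\xi_0,\xi_1,\dots\sim\mathcal N(0,I_N)$. Start from $r_0=\xi_0$ and $\Sigma_0=I$, and iterate

$$\begin{aligned}
R_t&=(1-k_t(1))I+k_t[\Sigma_t], & \beta_t&=1/\tau(R_t^{-1/2}), & B_t&=\beta_tR_t^{-1/2},\\
f_t&=B_t\,g_t(r_t,a), & r_{t+1}&=M_tf_t+D_t\xi_{t+1}, & \Sigma_{t+1}&=\beta_t^2M_t^2+D_t^2 .
\end{aligned} \tag{4}$$

Here $g_t$ acts entrywise, and $D_t\succeq0$ is the diagonal matrix that gives $\Sigma_{t+1}$ unit diagonal.

The iteration is well defined. Cauchy–Schwarz gives $1-k_t(1)=\mathbb E(\mathsf G_t-\mathbb E[\mathsf G_t\mid Z])^2\ge\kappa_t^2$. The Schur product theorem, and Jensen's inequality with $\tau(R_t)=1$, then give

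$$R_t\succeq\kappa_t^2I,\qquad \beta_t\le1,\qquad \|B_t\|_{\rm op}\le1/\kappa_t,\qquad\tau(B_t)=1. \tag{5}$$

Since $\psi_J(\lambda)^2\le\lambda^2$, the diagonal of $M_t^2$ is at most one, so $D_t$ exists. Each step needs two eigendecompositions and $O(N^2)$ evaluations of fixed scalar functions.

**Theorem 1 (State evolution for every noise matrix).** Fix admissible $g_0,\dots,g_{T-1}$ and $\epsilon>0$. There are $J_0,\dots,J_{T-1}$, independent of $N$ and $W$, with the following property. For every bounded Borel function $h(r,x,a)$ that is 1-Lipschitz in $r$,

$$\lim_{N\to\infty}\ \sup_{W\in\mathcal W_N}\mathbb P\Bigl(\Bigl|\frac1N\sum_{i=1}^Nh(r_{T,i},x_i,a_i)-\mathbb Eh(\mathsf Y_{\gamma_T},X,A)\Bigr|>\epsilon\Bigr)=0 .$$

### 3.2 The Optimal Whitened OAMP Algorithm

The map $\Phi(\gamma)=\theta^2(1-\mathsf{dmmse}(\gamma))$ is positive, continuous, bounded and non-decreasing. Its iterates from $0$ therefore increase to its smallest fixed point $\gamma_*=\gamma_*(\theta)$.

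**Corollary 1.** For every $\epsilon>0$ there is a polynomial-time estimator with

$$\limsup_{N\to\infty}\ \sup_{W\in\mathcal W_N}\mathbb E\|\hat x-x\|_N^2\le\mathsf{mmse}(\gamma_*)+\epsilon .$$

*Proof.* By Fact 1(3), admissible denoisers can bring $\gamma_T$ arbitrarily close to $\gamma_*$. Output $\hat x=e(r_T,a)$, where $e$ is a bounded Lipschitz $L^2$-approximation of $\mathbb E[X\mid\mathsf Y_{\gamma_T},A]$. Apply Theorem 1 to a multiple of $(c_K(x)-e(r,a))^2$, with $K$ large. ∎

### 3.3 An Optimality Result

For $u>0$, define

$$\Phi_u(\gamma)=\theta^2\bigl[1+\gamma u^2-(1+\gamma u)^2\,\mathsf{mmse}(\gamma)\bigr].$$

With $\mathsf d=\mathsf{dmmse}(\gamma)$, Fact 1(2) gives

$$\Phi_u(\gamma)=\theta^2\Bigl[1-u+(u-\mathsf d)\frac{1+\gamma u}{1+\gamma \mathsf d}\Bigr]=\Phi(\gamma)+\frac{\theta^2\gamma(u-\mathsf d)^2}{1+\gamma \mathsf d}. \tag{6}$$

Thus $\Phi$ is the lower envelope of the maps $\Phi_u$, and $\gamma_*$ is a fixed point of $\Phi_{u_*}$ for $u_*=\mathsf{dmmse}(\gamma_*)$.

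Let $\bar\gamma(u)$ be the largest fixed point of $\Phi_u$ if $\limsup_{\gamma\to\infty}\Phi_u(\gamma)/\gamma<1$. Otherwise let $\bar\gamma(u)=\infty$, with $\mathsf{mmse}(\infty)=0$.

**Theorem 2 (Minimax risk).** For every $u>0$,

$$\mathsf{mmse}(\bar\gamma(u))\le\liminf_{N\to\infty}\mathcal E_N\le\limsup_{N\to\infty}\mathcal E_N\le\mathsf{mmse}(\gamma_*).$$

In particular, $\mathcal E_N\to\mathsf{mmse}(\gamma_*)$ whenever

$$\bar\gamma(u_*)=\gamma_* . \tag{7}$$

Condition (7) plays the role of fixed point uniqueness in the usual Bayes-optimality results for AMP.

**Proposition 1.** Condition (7) holds for *every* $\theta>0$ in each of these cases:

1. The conditional law of $X$ given $A$ is Gaussian. Its mean and variance may depend on $A$, and the variance may vanish.
2. The conditional law of $X$ given $A$ is log-concave, and $\mathsf{mmse}(0)\le1/2$.
3. $X$ is uniform on $\{\pm1\}$, and $A$ is the output of an erasure channel with erasure probability at most $1/3$.

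It also holds for every prior when $\theta^2<1/(1+m_4)$, and for every finitely supported $X$ when $\theta$ is large.

For example, if $(X,A)$ is jointly Gaussian with $\mathsf{mmse}(0)=1-\varepsilon$, then

$$\mathcal E_N\to\frac{1-\varepsilon}{1+\theta^2\varepsilon(1-\varepsilon)} .$$

For large $\theta$ this is $1/\varepsilon$ times the Bayes risk under GOE noise.

The next result does not need (7). Let $\mathcal J\in(1,\infty]$ be the Fisher information of $X$ given $A$, defined as the limit of that of $X+Z/\sqrt\gamma$ given $A$ as $\gamma\to\infty$.

**Corollary 2 (The price of dependence).**

1. If (2) has a unique solution $\gamma_{\rm G}$, then $\liminf_N\mathcal E_N>\mathsf{mmse}(\gamma_{\rm G})$. So GOE noise is not least favorable.
2. As $\theta\to\infty$, every limit point of $\mathcal E_N$ has the form $\mathsf{mmse}\bigl(\theta^2(1-1/\mathcal J-o(1))\bigr)$. If $\mathcal J<\infty$, this is asymptotic to $\frac{\mathcal J}{\mathcal J-1}\theta^{-2}$, compared with $\theta^{-2}$ for GOE noise.

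### 3.4 Information-Theoretic versus Computational Limits

When (7) fails, we do not determine the limit of $\mathcal E_N$. The value $\mathsf{mmse}(\gamma_*)$ nevertheless remains a barrier for the *iterative algorithms* of [8]. These perform a fixed number of steps

$$v_t=\Psi_t(Y)\,p_t(v_1,\dots,v_{t-1};a)+q_t(v_1,\dots,v_{t-1};a),$$

followed by an entrywise post-processing. The functions $\Psi_t$ are continuous, the entrywise maps are $C^1$ and Lipschitz, and none of them depends on $N$.

**Theorem 3.** Suppose that the posterior mean $\mathbb E[X\mid\mathsf Y_\gamma=r,A=a]$ is $C^1$ and Lipschitz for each $\gamma$, as in [8]. Fix $\eta>0$. There is a rotationally invariant noise, lying in $\mathcal W_N$ with probability tending to one, under which every iterative algorithm satisfies

$$\|\hat x-x\|_N^2\ge\mathsf{mmse}\bigl(\gamma_*((1+\eta)\theta)\bigr)-o_{\mathbb P}(1).$$

The function $\gamma_*(\cdot)$ is monotone. Letting $\eta\to0$ therefore matches Corollary 1 for all but countably many $\theta$.

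## 4 Proof Ideas

### 4.1 Heuristic Derivation of State Evolution (Theorem 1)

Since $W$ is fixed, Gaussian behavior has to come from the signal. Suppose that $f$ is centered with covariance $\beta^2I$, where $\beta\le1$. Then

$$Yf=\theta\,\frac{\langle x,f\rangle}{N}\,x+Wf,$$

and every coordinate of $Wf$ has variance at most one. This uses only the row norms.

The difficulty is that $W^2$ can have large off-diagonal entries. The coordinates of $g_t(r_t,a)$ are then correlated, and the next multiplication by $W$ may amplify the correlation. Two observations resolve this.

First, the covariance of $g_t(r_t,a)$ is the matrix $R_t$ in (4), and the divergence-free condition removes its term linear in $\Sigma_t$. What remains has bounded absolute row sums. Such a matrix can be computed from $Y$ instead of $W$ without being affected by the spike.

Second, *whitening never loses signal*. Multiplying by $R_t^{-1/2}$ restores identity covariance and multiplies the overlap with $x$ by $\tau(R_t^{-1/2})$. This factor is at least one by Jensen's inequality.

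The proof in Appendix A expands the iterates in Wiener chaos and uses the fourth moment theorem [21]. Its tensor estimates are in the spirit of the graph bounds of [19] and the tree expansions of [14].

### 4.2 Derivation of the Least Favorable Noise

Apart from clipping, whitened OAMP uses no matrix denoiser. The adversary should therefore choose a spectrum for which the optimal matrix denoiser of [8] is linear. Appendix D shows that this happens at the fixed point for the centered Wishart matrix

$$W_s=\frac sN(\mathbf G\mathbf G^\top-mI),\qquad m=\lfloor N/s^2\rfloor, \tag{8}$$

with $s=\theta\,\mathsf{dmmse}(\gamma_*)$. Here $\mathbf G$ is an $N\times m$ standard Gaussian matrix.

### 4.3 Proof of the Optimality Result (Theorem 2)

Write $\mathsf M(x\mid\cdot)=\mathbb E\|x-\mathbb E[x\mid\cdot]\|_N^2$. The next two results are proved in Appendix B.

**Proposition 2.** Let $(\tilde x_i,\tilde a_i)$ be i.i.d. copies of a pair $(\tilde X,\tilde A)$ with $\mathbb E\tilde X^2<\infty$. Suppose that $\tilde X$ has a positive $C^1$ conditional density given $\tilde A$, with finite Fisher information. Let $\tilde{\mathsf m}$ be the $\mathsf{mmse}$ function of this pair. For all $\theta,u>0$, the equation

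$$\gamma=\theta^2\bigl[\mathbb E\tilde X^2+\gamma u^2-(1+\gamma u)^2\tilde{\mathsf m}(\gamma)\bigr] \tag{9}$$

has a largest solution $\tilde\gamma\in[0,\infty)$, and

$$\liminf_N\mathsf M\bigl(\tilde x\mid\theta\tilde x\tilde x^\top/N+W_{\theta u},\ \tilde a\bigr)\ge\tilde{\mathsf m}(\tilde\gamma).$$

**Proposition 3.** Let $\Gamma$ be a GOE matrix with off-diagonal variance $1/N$, and let $\zeta,\zeta'\sim\mathcal N(0,I_N)$, all independent. For $\eta,t,\sigma\in(0,1]$, put $\tilde x=x+\sigma\zeta$ and $\tilde a=(a,\sqrt t\,\tilde x+\zeta')$. Then

$$\mathsf M\bigl(x\mid\theta xx^\top/N+W_s+\eta\Gamma,\ a\bigr)\ge\mathsf M\bigl(\tilde x\mid\theta\tilde x\tilde x^\top/N+W_s,\ \tilde a\bigr)-\frac{C(1+\theta)\sigma}{\eta t},$$

where $C$ depends only on the prior.

*Proof of Theorem 2.* The upper bound is Corollary 1. For the lower bound, we may assume $\bar\gamma(u)<\infty$. Let $\theta'=(1+\eta)\theta$ and $s=\theta'u$, and draw

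$$W=(W_s+\eta\Gamma)/(1+\eta).$$

Given $\mathbf G_i$, the off-diagonal entries in row $i$ of $W_s+\eta\Gamma$ are i.i.d. centered Gaussians of variance $s^2\|\mathbf G_i\|^2/N^2+\eta^2/N$. By chi-square tail bounds, $\|W_i\|^2\to(1+\eta^2)/(1+\eta)^2<1$ in probability, uniformly in $i$. Hence $\mathbb P(W\in\mathcal W_N)\to1$.

Projecting an estimator onto $\{\|\hat x\|_N\le2\}$ raises its risk by at most $o(1)$. It follows that $\mathcal E_N\ge\mathsf M(x\mid Y,a)-o(1)$.

Apply Proposition 3 to $(1+\eta)Y$, with $\theta'$ in place of $\theta$. The resulting pair has a smooth positive conditional density, with Fisher information at most $\sigma^{-2}+t$. Revealing $\zeta$ shows that $\tilde{\mathsf m}(\gamma)\ge\mathsf{mmse}(\gamma+t)$. Proposition 2 therefore gives

$$\liminf_N\mathcal E_N\ge\mathsf{mmse}(\tilde\gamma+t)-C'\sigma/(\eta t).$$

By (9) and Fact 1(1),

$$\tilde\gamma\le(1+\eta)^2\Phi_u(\tilde\gamma)+C'(t+\sigma^2),$$

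where $C'$ depends only on $\theta$, $u$ and the prior.

Let $\eta=t\to0$ with $\sigma=t^3$. Since $\limsup_{\gamma\to\infty}\Phi_u(\gamma)/\gamma<1$, the numbers $\tilde\gamma$ stay bounded. Each limit point satisfies $\gamma\le\Phi_u(\gamma)$, and hence $\gamma\le\bar\gamma(u)$. ∎

## 5 Conclusion and Future Work

The divergence-free constraint entered OAMP as a way to simplify state evolution. Under (7), it also measures exactly what is lost when nothing is known about the dependence of the noise.

Several questions remain. The first is the minimax risk when (7) fails. Theorem 3 suggests that $\mathsf{mmse}(\gamma_*)$ is then the polynomial-time limit, but it covers only a restricted class of algorithms. The others are the rectangular model and noise classes with unequal row norms.

## Appendix A: State Evolution (Theorem 1)

### A.1 Polynomials in Gaussian Variables

All objects in this appendix are sequences indexed by $N$. Write $(x_i,a_i)=(X(\omega_i),A(\omega_i))$, with $\omega\sim\mathcal N(0,I_N)$ and Borel maps $X,A$. All randomness then comes from the standard Gaussian vector $(\omega,\xi_0,\dots,\xi_T)$.

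For a tensor $u$ of order $p$ over $\mathbb R^{(T+2)N}$, let $I_p(u)$ be the multiple Wiener integral of its symmetrization. The Wick product is the bilinear extension of $I_p(u)\diamond I_q(v)=I_{p+q}(u\otimes v)$. We use three standard facts from [21].

- *Product formula.* The product $I_p(u)I_q(v)$ is the sum, over partial matchings between the indices of $u$ and those of $v$, of the integral of the contracted tensor.
- *Hypercontractivity.* On polynomials of bounded degree, the $L^2$ norm controls every $L^r$ norm with $r<\infty$.
- *Fourth moment theorem* (Nualart–Peccati, Peccati–Tudor; [21, Theorems 5.2.7 and 6.2.3]). Consider finitely many multiple integrals of fixed orders whose covariance converges. If all nontrivial self-contractions of their symmetrized kernels tend to zero, they converge jointly to a Gaussian vector.

A *flattening* of a tensor is the matrix obtained by splitting its indices into two nonempty groups. Let $[u]$ be the largest operator norm of a flattening of $u$. A deterministic vector $w$ is *flat* if $\|w\|=O(1)$ and $\|w\|_\infty\to0$.

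**Definition 2.** In the following, $m$ does not depend on $N$.

- A variable $U=\sum_{p=1}^mI_p(u^p)$ is *normal* if $\|u^p\|=O(1)$ for all $p$, $[u^p]\to0$ for $p\ge2$, and $\max_j|\mathbb EU\omega_j|\to0$.
- A *field* is a random vector $F_i=\sum_{p=1}^mI_p(T^p_i)$, $i\le N$, with $[T^p]=O(1)$. Here $T^p$ has order $p+1$, counting the index $i$.
- A field $z$ is *Gaussian-like* if $\mathbb Ez_i^2=1$ for all $i$, and $z_{i_N}$ is normal for every sequence $i_N$.
- A field $F$ is *diffuse* if $\langle w,F\rangle$ is normal for every flat $w$.

Fields have covariances of bounded operator norm. They are preserved by sums and by deterministic matrices of bounded operator norm.

**Lemma 1.**

1. If $F$ and $F'$ are fields, then $\operatorname{Var}(\langle F,F'\rangle/N)=O(1/N)$.
2. Take finitely many normal variables and coordinates of $\omega$. Along any subsequence on which their covariance converges, they converge with all moments to a Gaussian vector.
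3. Let $z$ be Gaussian-like. Let $h(\omega,z)$ be Borel and continuous in $z$, with $|h|\le b(\omega)+C|z|^n$ and $\mathbb Eb(\omega_1)<\infty$. Then $N^{-1}\sum_ih(\omega_i,z_i)\to\mathbb Eh(\omega_1,Z)$ in probability, where $Z$ is independent of $\omega_1$.

*Proof.* (1) In a nonconstant term of the product formula, one kernel, say $T$, keeps an unmatched index. Summing over $i$ and the matched indices applies a flattening of $T$ to $T'$. The result has norm at most $[T]\,\|T'\|=O(\sqrt N)$.

(2) Symmetrization does not increase $[u]$, and a nontrivial self-contraction has norm at most $[u]\,\|u\|$. Apply the fourth moment theorem and hypercontractivity.

(3) By uniform integrability, we may take $h$ bounded. All but $o(N^2)$ pairs $i\ne j$ satisfy $|\mathbb Ez_iz_j|\le N^{-1/4}$. Along such pairs, $(\omega_i,z_i,\omega_j,z_j)$ converges to four independent Gaussians by (2). The law of $(\omega_i,\omega_j)$ is fixed, so Lusin's theorem extends the convergence to integrands that are only measurable in these coordinates. The first two moments of the average therefore converge as required. ∎

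The next lemma is where the divergence-free condition is used.

**Lemma 2.** Let $z$ be Gaussian-like with covariance $\Sigma$. Let $P(\omega,z)=\sum_{k,l}b_{kl}h_k(\omega)h_l(z)$ be a fixed polynomial with $b_{00}=b_{01}=0$. There is a diffuse field $G$ such that $\max_i\mathbb E(G_i-P(\omega_i,z_i))^2\to0$ and $\|\operatorname{Cov}G-R^P\|_2\to0$, where

$$R^P=\Bigl(\sum_{k\ge1,\,l}b_{kl}^2\Bigr)I+\sum_{l\ge2}b_{0l}^2\,\Sigma^{\circ l}.$$

*Proof.* Define

$$G_i=\sum_{k,l}\frac{b_{kl}}{\sqrt{k!\,l!}}\ \omega_i^{\diamond k}\diamond z_i^{\diamond l}.$$

*Approximation.* Let $U,U_1,\dots,U_n$ be chaos components of $\omega_i$ or $z_i$, with kernels $u,u_1,\dots,u_n$. Expand $U\cdot(U_1\diamond\dots\diamond U_n)$ by the product formula.

Suppose that a matching joins $u$ to some $u_j$ by $r\ge1$ pairs, where $r$ is smaller than the order of one of these two kernels. That kernel has $[\,\cdot\,]\to0$, so contracting these $r$ pairs gives a tensor of norm $o(1)$. By Cauchy–Schwarz, the remaining contractions keep it $o(1)$. Hence, in $L^2$ and uniformly in $i$,

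$$U\cdot(U_1\diamond\dots\diamond U_n)=U\diamond U_1\diamond\dots\diamond U_n+\sum_j\mathbb E[UU_j]\mathop{\diamond}_{j'\ne j}U_{j'}+o(1).$$

Since $\mathbb Ez_i^2=1$ and $\mathbb Ez_i\omega_i\to0$, this is the Hermite recurrence up to $o(1)$. Induction on $k+l$, with hypercontractivity to control the errors, proves the approximation.

*$G$ is a field.* Apart from the diffuse term $b_{10}\omega_i$, every kernel of $G_i$ is a tensor product $T_i$ of at least two kernels of $\omega_i$ or $z_i$. Consider a flattening of $T$ in which $i$ is a row index. Some factor $V_i$ has a column index; let $U_i$ be the product of the other factors. Viewing both as matrices, the squared norm of the flattening is

$$\Bigl\|\sum_iU_i^\top U_i\otimes V_i^\top V_i\Bigr\|_{\rm op}\le\max_i\|U_i\|_{\rm op}^2\,[V]^2=O(1).$$

*$G$ is diffuse.* Let $w$ be flat, and consider a flattening of $\sum_iw_iT_i$. There are two cases.

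If each factor lies entirely on one side, the flattening is $\sum_iw_iU_iV_i^\top$, where the vectors $U_i$ and $V_i$ are products of kernels. Its norm is at most $\|w\|_\infty[U][V]\to0$.

Otherwise some factor $U_i$ is split, so that $\max_i\|U_i\|_{\rm op}\to0$. Let $V_i$ be the product of the other factors, of which there is at least one. After transposing if necessary, $V_i$ has a column index. Operator Cauchy–Schwarz gives

$$\Bigl\|\sum_iw_iU_i\otimes V_i\Bigr\|_{\rm op}\le\Bigl\|\sum_iw_i^2U_iU_i^\top\Bigr\|_{\rm op}^{1/2}\Bigl\|\sum_iV_i^\top V_i\Bigr\|_{\rm op}^{1/2}\le\|w\|\max_i\|U_i\|_{\rm op}\,[V]\to0 .$$

Finally, $\mathbb E[\langle w,G\rangle\omega_j]=b_{10}w_j\to0$.

*Covariance.* Fix a sequence $i=i_N$, and let $w$ be row $i$ of $\operatorname{Cov}G-R^P$. The row $R_i^P$ is bounded in $\ell^1$, because $\sum_j\Sigma_{ij}^2=O(1)$. Thus $\|w\|=O(1)$. Lemma 1(2), applied to $(\omega_i,z_i,\omega_j,z_j)$, gives $\|w\|_\infty\to0$.

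So $w$ is flat and $U=\langle w,G\rangle$ is normal. Apply Lemma 1(2) again, now to $(\omega_i,z_i,U)$:

$$\|w\|^2=\mathbb E[G_iU]-\langle R_i^P,w\rangle=b_{10}\mathbb E[\omega_iU]+b_{01}\mathbb E[z_iU]+o(1)=o(1).\qquad∎$$

### A.2 Clipping

Let $V=c_{N^{-1/4}}[W]$. Its rows have norm at most one. Clipping preserves the spike and leaves a noise matrix that is close to one with vanishing entries.

**Lemma 3.** Fix $J$.

1. We have $\|\psi_J(Y^\flat)-\psi_J(V)-\theta xx^\top/N\|_F\le\theta(3+\theta)/J+o_{\mathbb P}(1)$.
2. Along a subsequence, there are deterministic matrices $M^\circ$ with
$$\|M^\circ\|_{\rm op}\le2^{J+1},\qquad\max_{ij}|M^\circ_{ij}|\to0,\qquad\|\psi_J(V)-M^\circ\|_2^2\le2/J+o(1).$$

*Proof of (1).* Put $V'=V+\theta xx^\top/N$. Then $|Y^\flat_{ij}-V'_{ij}|\le\theta|x_ix_j|/N$. Also $\max_ix_i^2=o_{\mathbb P}(\sqrt N)$. With high probability, the difference therefore vanishes outside the at most $4N^{3/2}$ positions where $|W_{ij}|>N^{-1/4}/2$. Hence $\|Y^\flat-V'\|_F=o_{\mathbb P}(1)$. A 1-Lipschitz function of symmetric matrices is 1-Lipschitz in Frobenius norm, so we may replace $Y^\flat$ by $V'$.

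Fix $K$, and let $e(\lambda)=\lambda-c_K(\lambda)$. Let $\Pi$ and $\Pi'$ be the spectral projections of $V$ and $V'$ onto $\{|\lambda|>K\}$. For eigenpairs $(\lambda,v)$ of $V$ and $(\lambda',v')$ of $V'$,

$$v'^\top\bigl(e(V')-e(V)\bigr)v=\frac{e(\lambda')-e(\lambda)}{\lambda'-\lambda}\cdot\frac\theta N\langle v',x\rangle\langle v,x\rangle,$$

with $0/0=0$. The quotient lies in $[0,1]$ and vanishes if $|\lambda|,|\lambda'|\le K$. Therefore

$$\|e(V')-e(V)\|_F\le\theta\|x\|_N\bigl(\|\Pi x\|_N+\|\Pi'x\|_N\bigr).$$

Normalized quadratic forms in $x$ with bounded operator norm have variance $O(1/N)$. Since $\|V\|_2\le1$, this gives $\|\Pi x\|_N\le1/K+o_{\mathbb P}(1)$ and $\|V(I-\Pi)x\|_N\le1+o_{\mathbb P}(1)$. Hence

$$\|\Pi'x\|_N\le\|\Pi x\|_N+K^{-1}\|V'(I-\Pi)x\|_N\le(2+\theta)/K+o_{\mathbb P}(1).$$

Average the resulting bound over $K=2,4,\dots,2^J$.

*Proof of (2).* The argument is a finite-dimensional version of the Kaplansky density theorem. Write $\langle E,E'\rangle=\tau(E^\top E')$. Fix $K$ and let $Q=c_K(V)$, whose rows have norm at most one. Let $Q^\eta$ keep only the entries of $Q$ of modulus greater than $\eta$. It has at most $\eta^{-2}$ nonzero entries per row, and $\|Q^\eta\|_{\rm op}\le1/\eta$.

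Pass to a subsequence on which $\|Q^\eta\|_2^2\to\ell(\eta)$ for every $\eta\in\{1/n:n\ge1\}$. Set $\varepsilon_\eta=(\ell(0^+)-\ell(\eta))^{1/2}$, which tends to zero with $\eta$. If $E$ has boundedly many nonzero entries per row and $\|E\|_2=O(1)$, then

$$|\langle Q-Q^\eta,E\rangle|\le\varepsilon_\eta\|E\|_2+o(1),\qquad\langle V,E\rangle=o(1). \tag{10}$$

Indeed, entries of modulus at most $\eta'$ contribute $O(\eta')$ to either pairing, and $\|Q^{\eta'}-Q^\eta\|_2\le\varepsilon_\eta+o(1)$ for $\eta'<\eta$. By polynomial approximation, (10) also holds when $E$ is a fixed continuous function of the matrix $Q^\eta$.

Let $S=c_K(Q^\eta)$. This is the Frobenius projection of $Q^\eta$ onto the convex set $\{\|\cdot\|_{\rm op}\le K\}$, which contains $Q$. Consequently

$$\|Q^\eta-S\|_2^2\le\langle Q^\eta-S,\ Q^\eta-Q\rangle,$$

and (10) gives $\|Q^\eta-S\|_2\le\varepsilon_\eta+o(1)$. Using (10) again, together with $\|S\|_2\le1$ and $\|S\|_{\rm op}\le K$,

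$$\|S\|_2^2=\bigl\langle S,\ (S-Q^\eta)+(Q^\eta-Q)+(Q-V)+V\bigr\rangle\le2\varepsilon_\eta+K\|Q-V\|_1+o(1).$$

Now let $\eta=\eta_N\to0$ sufficiently slowly. The matrix $Q-S$ has operator norm at most $2K$. It is within $o(1)$ in $\|\cdot\|_2$ of $Q-Q^\eta$, whose entries are at most $\eta$. Setting $o(N)$ of its rows to zero therefore gives a matrix $M^{(K)}$ with vanishing entries, operator norm at most $2K$, and

$$\|c_K(V)-M^{(K)}\|_2^2\le K\,\tau\bigl((|V|-K)_+\bigr)+o(1).$$

Take $M^\circ=J^{-1}\sum_{j\le J}M^{(2^j)}$. The claim follows from convexity and the inequality $\sum_j2^j(|\lambda|-2^j)_+\le2\lambda^2$. ∎

### A.3 Replacing $Y$ by $W$ in the Whitening Step

The quantities $M_t,\Sigma_t,R_t,\beta_t,B_t,D_t$ are functions of $Y$ alone. A bar will denote their deterministic values when $Y$ is replaced by $W$. In particular $\bar M_t=\psi_{J_t}(V)$. Since $\max_i\|Y_i\|\le1+o_{\mathbb P}(1)$, Lemma 3(1) gives

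$$\|M_t-\bar M_t-\theta xx^\top/N\|_{\rm op}\le\theta(3+\theta)/J_t+o_{\mathbb P}(1),\qquad\|M_t-\bar M_t\|_2=o_{\mathbb P}(1). \tag{11}$$

**Lemma 4.** Fix $J_0,\dots,J_t$. Then $\bar B_t$ maps flat vectors to flat vectors. Moreover, $\|D_t-\bar D_t\|_2=o_{\mathbb P}(1)$, and $\|(B_t-\bar B_t)G\|_N=o_{\mathbb P}(1)$ for every field $G$.

*Proof.* We show inductively that also $\|\Sigma_t-\bar\Sigma_t\|_2=o_{\mathbb P}(1)$, which is trivial for $t=0$. Let $L$ be the Lipschitz constant of $g_t$, so that $\sum_llb_{t,l}^2\le L^2$. On $[-1,1]$,

$$|k_t(\rho)|\le\rho^2,\qquad|k_t(\rho)-k_t(\rho')|\le L^2(|\rho|+|\rho'|)\,|\rho-\rho'| .$$

The matrices $\Sigma_t$ and $\bar\Sigma_t$ have bounded operator norm. Hence the rows of $R_t$ and $\bar R_t$ are bounded in $\ell^1$, and $\Delta=R_t-\bar R_t$ satisfies

$$\frac1N\sum_i\|\Delta_i\|_{\ell^1}^2\le C\|\Sigma_t-\bar\Sigma_t\|_2^2=o_{\mathbb P}(1).$$

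The coordinates of a field $F$ have bounded fourth moments. Splitting them at a large constant, and using $\|\Delta\|_{\rm op}=O(1)$ on the large part, gives $\|\Delta F\|_N=o_{\mathbb P}(1)$. Since $\bar R_t^jG$ is a field, telescoping gives $\|(R_t^n-\bar R_t^n)G\|_N=o_{\mathbb P}(1)$ for each $n$. Also, $\bar R_t^n$ preserves flatness.

By (5), the spectra of $R_t$ and $\bar R_t$ lie in a fixed compact subset of $(0,\infty)$. Polynomial approximation therefore extends both properties to the power $-1/2$. Finally, $\|\Delta\|_2=o_{\mathbb P}(1)$ gives $\beta_t-\bar\beta_t=o_{\mathbb P}(1)$. Together with (11), this proves the claims for $B_t$, $D_t$ and $\Sigma_{t+1}$. ∎

### A.4 Proof of Theorem 1

We prove the following statement by induction on $t$.

**(H$_t$)** For every $\epsilon>0$ there are $J_0,\dots,J_{t-1}$ with the following property. Every sequence $W\in\mathcal W_N$, with $N\to\infty$, has a subsequence that carries a Gaussian-like field $z$, built from $(\omega,\xi_0,\dots,\xi_t)$, such that

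$$\|r_t-\sqrt{\gamma_t}\,x-z\|_N\le\epsilon+o_{\mathbb P}(1),\qquad\|\operatorname{Cov}z-\bar\Sigma_t\|_1\le\epsilon+o(1).$$

The theorem follows from (H$_T$) with $\epsilon/2$ and Lemma 1(3), since a sequence of matrices violating it could have no such subsequence. For (H$_0$), take $z=\xi_0$.

Assume (H$_t$). Choose $J=J_t$ *first*, put $\delta=4^{-J}/J$, and then apply (H$_t$) with accuracy $\delta$. We drop the subscript $t$. Below, $C$ depends only on $\theta$ and the denoisers. In particular, it does not depend on any $J_s$.

**The nonlinear step.** Let $P(\omega,z)$ and $p(\omega)$ be truncations of the Hermite expansions of $g(\sqrt\gamma X(\omega)+z,A(\omega))$ and $X(\omega)$, each with $L^2$ error at most $\delta$. Admissibility gives $b_{00}=b_{01}=0$. Let $G$ be the field from Lemma 2, and put $F=\bar BG$. This field is diffuse by Lemma 4. We claim that

$$\|f-F\|_N+\|\operatorname{Cov}F-\bar\beta^2I\|_1+\bigl|\langle x,f\rangle/N-\kappa\bigr|\le C\delta+o_{\mathbb P}(1). \tag{12}$$

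*First term.* The Lipschitz bound on $g$ and Lemmas 1(3) and 2 give $\|g(r,a)-G\|_N\le(L+1)\delta+o_{\mathbb P}(1)$. Now use (5) and Lemma 4.

*Second term.* Let $\Sigma^z=\operatorname{Cov}z$ and $R^z=(1-k(1))I+k[\Sigma^z]$. The matrix $R^z-R^P$ is positive semidefinite, with normalized trace at most $\delta^2$. Entrywise multiplication by a correlation matrix contracts the nuclear norm. Telescoping the entrywise powers therefore gives

$$\|R^z-\bar R\|_1\le\Bigl(\sum_llb_{t,l}^2\Bigr)\|\Sigma^z-\bar\Sigma\|_1\le L^2\delta+o(1).$$

Conclude using Lemma 2, (5) and the identity $\operatorname{Cov}F-\bar\beta^2I=\bar B(\operatorname{Cov}G-\bar R)\bar B$. By Lemma 1(1), it follows also that $\|F\|_N$ and $\|f\|_N$ are at most $C+o_{\mathbb P}(1)$.

*Third term.* Up to an error $C\delta+o_{\mathbb P}(1)$, we may replace $\langle x,f\rangle/N$ by $\langle p(\omega),F\rangle/N$. The vector $p(\omega)$ is a field, so this quantity concentrates around $\tau(\bar B\,\mathbb E[G\,p(\omega)^\top])$. By Lemmas 1(2) and 2,

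$$\mathbb E[G\,p(\omega)^\top]=\kappa'I+E,\qquad|\kappa'-\kappa|\le2\delta,$$

where $E$ has vanishing entries and bounded operator norm. The columns of $E$ are flat, so $\tau(\bar BE)\to0$ by Lemma 4. Since $\tau(\bar B)=1$, (12) follows.

**The linear step.** Take $M^\circ$ from Lemma 3(2), and define the fields

$$\bar z=\bar MF+\bar D\xi_{t+1},\qquad z'=M^\circ F+\bar D\xi_{t+1}.$$

Recall that $\|\bar M\|_{\rm op}\le2^J$, $\|\bar M-M^\circ\|_{\rm op}\le3\cdot2^J$ and $\theta\kappa=\sqrt{\gamma_{t+1}}$. By (11), (12), Lemma 4 and the choice of $\delta$,

$$\begin{aligned}
\|r_{t+1}-\sqrt{\gamma_{t+1}}\,x-\bar z\|_N&\le C/J+C2^J\delta+o_{\mathbb P}(1)\le C/J+o_{\mathbb P}(1),\\
\|\operatorname{Cov}\bar z-\bar\Sigma_{t+1}\|_1&\le C4^J\delta+o(1)\le C/J+o(1),\\
\mathbb E\|\bar z-z'\|_N^2&\le\|\bar M-M^\circ\|_2^2+C4^J\delta+o(1)\le C/J+o(1).
\end{aligned}$$

For any centered random vectors $v,v'$,

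$$\|\operatorname{Cov}v-\operatorname{Cov}v'\|_1\le\mathbb E\bigl[\|v-v'\|_N(\|v\|_N+\|v'\|_N)\bigr]. \tag{13}$$

Hence $\|\operatorname{Cov}z'-\bar\Sigma_{t+1}\|_1\le CJ^{-1/2}+o(1)$. The same bound holds for $N^{-1}\sum_i|\sigma_i^2-1|$, where $\sigma_i^2=\operatorname{Var}z_i'$.

Set $z''_i=z'_i/\sigma_i$ if $\sigma_i\ge1/2$, and $z_i''=\xi_{t+1,i}$ otherwise. Then $\mathbb E(z_i''-z_i')^2\le3|\sigma_i^2-1|$. The rows of $M^\circ$ are flat and $F$ is diffuse, so $z''$ is Gaussian-like.

By Lemma 1(1) and (13), $z''$ satisfies (H$_{t+1}$) with accuracy $CJ^{-1/4}$. This is below $\epsilon$ for large $J$. ∎

## Appendix B: The Wishart Lower Bound

### B.1 Proof of Proposition 2

We drop the tildes and write $\mathsf m$ for the MMSE function. Let $p(x\mid a)$ be the conditional density, and let $S=\partial_x\log p(X\mid A)\in L^2$ be its score.

The proof embeds the problem in a model with a hidden non-Gaussian direction, of the kind used in [7]. We then apply a cavity argument, as for perceptron and generalized linear models [3, 25].

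**Step 1: embedding.** Let $b=u^{-1/2}$, $s=\theta u$ and $d=m+1$, with $m$ as in (8). Thus $d/N\to\alpha=(\theta u)^{-2}$. Draw $v$ uniformly from the unit sphere of $\mathbb R^d$. Let $H$ have rows

$$H_i=b\,x_iv+(I-vv^\top)\mathsf g_i,$$

with independent $\mathsf g_i\sim\mathcal N(0,I_d)$. Jointly with $(x,a)$, the matrix $\frac sN(HH^\top-mI)$ has the law of $\theta xx^\top/N+W_s$.

It therefore suffices to bound the risk given the larger data set $\mathcal D=(H,a,y)$. Here $y=\sqrt\lambda\,v+\mathcal N(0,I_d)$ is an additional observation. We have $x_i=H_i\cdot v/b$. The posterior density of $v$ on the sphere is proportional to

$$e^{\sqrt\lambda\,y\cdot v}\prod_i\varrho(a_i,H_i\cdot v),\qquad\varrho(a,z)=\frac{p(z/b\mid a)}{b\,\varphi(z)},$$

where $\varphi$ is the standard normal density. Put $\hat v=\mathbb E[v\mid\mathcal D]$ and $\hat x_i=H_i\cdot\hat v/b=\mathbb E[x_i\mid\mathcal D]$.

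**Step 2: overlap concentration.** Let $\mathcal D_0$ be $\mathcal D$ with $(H_1,a_1)$ removed. Let $\mathbb E_0$ denote the average over independent samples $v,v'$ from the posterior given $\mathcal D_0$. Write $\hat v_0$ and $\mathsf C$ for the mean and covariance of this posterior, and set $q=\|\hat v_0\|^2$.

We have $\frac{d}{d\lambda}\mathbb E\operatorname{Tr}\mathsf C=-\mathbb E\|\mathsf C\|_F^2$ [22], and $\operatorname{Tr}\mathsf C\le1$. So there is $\lambda\le\sqrt d$ with $\mathbb E\|\mathsf C\|_F^2\le d^{-1/2}$. Fix this $\lambda$. Then

$$\mathbb E_0(v\cdot v'-q)^2+\mathbb E_0(v\cdot\hat v_0-q)^2=\|\mathsf C\|_F^2+3\,\hat v_0^\top\mathsf C\hat v_0\to0\quad\text{in }L^1. \tag{14}$$

**Step 3: adding one row.** Let $\mathbb Q$ be the law under which $\mathcal D_0$, $a_1$ and $H_1\sim\mathcal N(0,I_d)$ are independent. The true law of $\mathcal D$ has density $\mathbb E_0\varrho$ with respect to $\mathbb Q$, where $\varrho$ is evaluated at $(a_1,H_1\cdot v)$. The full posterior is the posterior given $\mathcal D_0$, tilted by $\varrho$.

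For two samples from the full posterior, and any $\varepsilon,K>0$,

$$\mathbb E|v\cdot v'-q|\le2\varepsilon+4\,\mathbb E\bigl[\varrho(A,Z)1_{\{\varrho(A,Z)>K\}}\bigr]+K^2\varepsilon^{-1}\,\mathbb E\,\mathbb E_0|v\cdot v'-q| .$$

The three terms account for the event $\mathbb E_0\varrho<\varepsilon$, for a weight above $K$, and for the remainder. By (14), the left side tends to zero. Therefore

$$v\cdot\hat v-q\to0,\qquad\|\hat v\|^2-q\to0\qquad\text{in probability}. \tag{15}$$

Next let $\Omega=H_1\cdot\hat v_0$, and define $P_q\ell=\mathbb E_Z\,\ell(a_1,\Omega+\sqrt{1-q}\,Z)$. For every $\ell$ with $\mathbb E|\ell(A,Z)|<\infty$, we claim that

$$\mathbb E_{\mathbb Q}\bigl|\mathbb E_0\,\ell(a_1,H_1\cdot v)-P_q\ell\bigr|\to0. \tag{16}$$

Both terms are $L^1$ contractions of $\ell$, so we may take $\ell$ bounded and Lipschitz. Given $(\mathcal D_0,v,v')$, the triple $(H_1\cdot v,\ H_1\cdot v',\ \Omega)$ is Gaussian under $\mathbb Q$. By (14), its covariance differs by $o_{\mathbb P}(1)$ from that of $(\Omega+\sqrt{1-q}Z,\ \Omega+\sqrt{1-q}Z',\ \Omega)$, where $Z'$ is an independent copy of $Z$. Expanding the second moment proves (16).

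Set $\gamma(q)=b^2q/(1-q)\in[0,\infty]$. For square-integrable functions $k,k'$ of $(X,A)$, define

$$\mathcal B_q(k,k')=\mathbb E\bigl[k\ \mathbb E[k'\mid\mathsf Y_{\gamma(q)},A]\bigr].$$

For bounded $\chi$, we claim that

$$\mathbb E\bigl[\chi(q)\,k(x_1,a_1)\,\mathbb E[k'(x_1,a_1)\mid\mathcal D]\bigr]=\mathbb E[\chi(q)\,\mathcal B_q(k,k')]+o(1). \tag{17}$$

Both sides are bounded bilinear forms on $L^2$, so assume $|k|,|k'|\le K$. Evaluate $k$ and $k'$ at $(z/b,a)$. The left side equals

$$\mathbb E_{\mathbb Q}\bigl[\chi(q)\,\mathbb E_0(k\varrho)\,\mathbb E_0(k'\varrho)/\mathbb E_0\varrho\bigr].$$

The map $(t_1,t_2,t_3)\mapsto t_1t_2/t_3$ is Lipschitz on the cone $|t_1|,|t_2|\le Kt_3$. So (16) allows us to replace $\mathbb E_0$ by $P_q$.

Given $q$, the variable $\Omega$ is $\mathcal N(0,q)$ under $\mathbb Q$. Put $z=\Omega+\sqrt{1-q}Z$ and tilt by $\varrho(a_1,z)$. Then $(z/b,a_1)$ has the law of $(X,A)$, and $\Omega$ given $(z,a_1)$ is $\mathcal N(qz,q(1-q))$. This is the scalar channel with SNR $\gamma(q)$, which proves (17).

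**Step 4: integration by parts on the sphere.** For fixed $\mathcal D$, the tangent field $v\mapsto(I-vv^\top)\hat v$ has divergence $-(d-1)\,v\cdot\hat v$. Also $\partial_z\log\varrho(a_i,bx_i)=S_i/b+bx_i$, where $S_i$ is the score at $(x_i,a_i)$. Integrating by parts against the posterior gives

$$(d-1)\|\hat v\|^2=\sum_i\mathbb E\bigl[(S_i+b^2x_i)(\hat x_i-x_i\,v\cdot\hat v)\bigm|\mathcal D\bigr]+O(\sqrt\lambda\,\|y\|).$$

The last term has expectation $O(d^{3/4})$.

Multiply by $\chi(\|\hat v\|^2)/N$, where $\chi$ is continuous on $[0,1]$, and take expectations. The summands are exchangeable and uniformly integrable. By (15) and (17),

$$\mathbb E[\chi(q)\,\Xi(q)]\to0,\qquad\text{where}\quad\Xi(q)=\mathcal B_q(S+b^2X,X)-q\,\mathbb E[(S+b^2X)X]-\alpha q .$$

Couple the scalar channels by a Brownian motion. The squared $L^2$ distance between two posterior means is then the difference of their MMSEs. Since $\mathsf m$ is continuous on $[0,\infty]$, the function $\Xi$ is continuous on $[0,1]$. Taking $\chi=\Xi$ gives $\mathbb E\,\Xi(q)^2\to0$. Hence the zero set of $\Xi$ is nonempty, and $q$ approaches it in probability. This set excludes $1$, because $\Xi(1)=-\alpha$.

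**Step 5: the zeros of $\Xi$.** Let $q<1$ and $\gamma=\gamma(q)$. Integration by parts in $x$ gives $\mathbb E[SX]=-1$. The derivative of the posterior mean with respect to $X$, at fixed $(Z,A)$, is $\gamma V_\gamma$. So $\mathcal B_q(S,X)=-\gamma\,\mathsf m(\gamma)$. Also $\mathcal B_q(X,X)=\mathbb EX^2-\mathsf m(\gamma)$.

Substituting $b^2=1/u$ and $q=\gamma u/(1+\gamma u)$ yields

$$u(1+\gamma u)\,\Xi(q)=\mathbb EX^2+\gamma u^2-(1+\gamma u)^2\,\mathsf m(\gamma)-\gamma/\theta^2 .$$

The zeros of $\Xi$ thus correspond exactly to the solutions of (9). Finally, (17) gives

$$\mathbb E(x_1-\hat x_1)^2=\mathbb E\,\mathsf m(\gamma(q))+o(1)\ge\mathsf m(\tilde\gamma)-o(1).\qquad∎$$

### B.2 Proof of Proposition 3

Let $Y_0=\theta xx^\top/N+W_s+\eta\Gamma$ and $y_0=\sqrt t\,x+\zeta'$. Define $Y_1$ and $y_1$ in the same way from $\tilde x$. The I-MMSE formula and the monotonicity of the MMSE give

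$$\frac{Nt}2\,\mathsf M(x\mid Y_0,a)\ge I(x;y_0\mid Y_0,a),\qquad I(\tilde x;y_1\mid Y_1,a)\ge\frac{Nt}2\,\mathsf M(\tilde x\mid Y_1,\tilde a).$$

Revealing $\Gamma$ can only decrease the last risk. It therefore suffices to show that the two informations differ by at most $C(1+\theta)N\sigma/\eta$. In terms of differential entropy, they equal

$$\mathsf h(Y_j,y_j\mid a)-\mathsf h(Y_j\mid a)-\mathsf h(\zeta'),\qquad j=0,1 .$$

Let $U_r=(1-r)U_0+rU_1$ interpolate between square-integrable random vectors, and let $\mathsf Z$ be a standard Gaussian vector independent of $(U_0,U_1,a)$. The conditional score of $U_r+\mathsf Z$ is $-\mathbb E[\mathsf Z\mid U_r+\mathsf Z,a]$. Hence

$$\frac d{dr}\mathsf h(U_r+\mathsf Z\mid a)=\mathbb E\bigl\langle\mathbb E[\mathsf Z\mid U_r+\mathsf Z,a],\ U_1-U_0\bigr\rangle .$$

The matrix $\sqrt{N/2}\,\Gamma$ is standard Gaussian in the space of symmetric matrices. By Jensen's inequality and the duality between operator and nuclear norms, the matrix component contributes at most

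$$\frac N{2\eta}\bigl(\mathbb E\|\Gamma\|_{\rm op}^2\bigr)^{1/2}\,\theta\,\Bigl(\mathbb E\bigl[\|\tilde x-x\|_N^2(\|x\|_N+\|\tilde x\|_N)^2\bigr]\Bigr)^{1/2}\le\frac{C\theta N\sigma}\eta$$

in absolute value. The vector component contributes at most $\sqrt t\,\sigma N$. Integrate over $r\in[0,1]$ for each of the two entropies. ∎

## Appendix C: The Fixed Point Equations

**Proof of Proposition 1.** Write $u=u_*$, so that $u\le\mathsf{mmse}(0)<1$ and $\theta^2=\gamma_*/(1-u)$.

*Case 1.* With $v=\operatorname{Var}(X\mid A)$, we have $\mathsf{mmse}(\gamma)=\mathbb E[v/(1+\gamma v)]$. The function $\gamma\mapsto(1+\gamma u)^2/(1+\gamma v)$ is convex, so $\Phi_u$ is concave. Since $\Phi_u(0)>0$ and $\Phi_u(\gamma_*)=\gamma_*$, its slope beyond $\gamma_*$ is at most $1-\Phi_u(0)/\gamma_*<1$.

*Case 2.* The Brascamp–Lieb inequality gives $V_\gamma\le1/\gamma$. By Fact 1, $\gamma\,\mathsf{mmse}(\gamma)$ is non-decreasing, and hence so is $\gamma\,\mathsf{dmmse}(\gamma)$. Thus $\mathsf{dmmse}(\gamma)\ge\gamma_*u/\gamma$ for $\gamma>\gamma_*$. Now (6) gives

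$$\Phi_u(\gamma)-\gamma_*\le(\gamma-\gamma_*)\cdot\frac u{1-u}\cdot\frac{u+1/\gamma}{u+1/\gamma_*}.$$

Since $u\le1/2$, condition (7) follows.

In the remaining cases we show that $\sup_{\gamma\ge\gamma_*}\Phi_u'(\gamma)<1$, which implies (7). By Fact 1(1),

$$\Phi_u'(\gamma)=\theta^2\,\mathbb E\bigl(u-(1+\gamma u)V_\gamma\bigr)^2\le\theta^2u^2+\theta^2(1+\gamma u)^2\,\mathbb EV_\gamma^2. \tag{18}$$

*Small $\theta$.* The right side of (18) is at most $\theta^2(1+m_4)$.

*Finite support and large $\theta$.* Here $\mathbb EV_\gamma^2$ and $\mathsf{dmmse}(\gamma)$ decay exponentially in $\gamma$, while $\gamma_*\ge\theta^2(1-\mathsf{mmse}(0))$. So the right side of (18) tends to zero as $\theta\to\infty$, uniformly on $[\gamma_*,\infty)$.

*Case 3.* We have $u\le1/3$, $\theta^2\le\frac32\gamma_*$ and

$$\mathbb EV_\gamma^2\le\mathsf{mmse}(\gamma)\le\tfrac13e^{-\gamma/2}\,\mathbb E\operatorname{sech}(\sqrt\gamma Z)\le\tfrac13e^{-\gamma/2}.$$

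Thus $\gamma\,\mathsf{mmse}(\gamma)\le2/(3e)<1/4$, and Fact 1(2) gives $\gamma_*u\le1/3$. For $\gamma\ge\gamma_*$, it follows that $1+\gamma u\le\frac43e^{(\gamma-\gamma_*)/4}$. Hence the right side of (18) is at most

$$\frac16+\frac89\,\gamma_*e^{-\gamma_*/2}\le\frac16+\frac{16}{9e}<1.\qquad∎$$

**Proof of Corollary 2.** (1) Let $\Phi_0(\gamma)=\theta^2(1-\mathsf{mmse}(\gamma))$. Then $\Phi_0(\gamma)\le\gamma$ for $\gamma\ge\gamma_{\rm G}$, and

$$\partial_u\Phi_u(\gamma)\big|_{u=0}=-2\theta^2\gamma\,\mathsf{mmse}(\gamma)<0 .$$

So for small $u$ we have $\Phi_u(\gamma)<\gamma$ on $[\gamma_{\rm G},2\theta^2]$. Beyond this interval, use $\Phi_u(\gamma)\le\theta^2(1+\gamma u^2)$. Therefore $\bar\gamma(u)<\gamma_{\rm G}$, and Theorem 2 applies.

(2) By Tweedie's formula, the conditional Fisher information of $X+Z/\sqrt\gamma$ is

$$\gamma\bigl(1-\gamma\,\mathsf{mmse}(\gamma)\bigr)=\frac1{\mathsf{dmmse}(\gamma)+1/\gamma}.$$

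Hence $\mathsf{dmmse}(\gamma)\downarrow1/\mathcal J$ as $\gamma\to\infty$, and $\gamma_*/\theta^2\to1-1/\mathcal J$ as $\theta\to\infty$.

If $\mathcal J<\infty$, take $u=1/\mathcal J$. Then (6) gives $\Phi_u\le\theta^2(1-u)$, so $\bar\gamma(u)\le\theta^2(1-1/\mathcal J)$. In this case Fact 1(2) also gives $\mathsf{mmse}(\gamma)\sim1/\gamma$.

If $\mathcal J=\infty$, use $\bar\gamma(u)\le\theta^2/(1-\theta^2u^2)$ for $u<1/\theta$, and let $u\to0$. In both cases Theorem 2 completes the proof. ∎

## Appendix D: Iterative Algorithms (Theorem 3)

Let $\mathcal S_\mu(z)=\int(z-\lambda)^{-1}\mu(d\lambda)$. Given $\mu$ and $\theta$, let $\nu$ be the probability measure with $\mathcal S_\nu=\mathcal S_\mu/(1-\theta\mathcal S_\mu)$. Define

$$\mathcal L_\mu(\rho)=\inf\Bigl\{\int(1-\Psi)^2\,d\nu+\frac1\rho\int\Psi^2\,d\mu:\ \int\Psi\,d\mu=0\Bigr\}.$$

**Fact 2** ([8, Theorem 2, Proposition 1 and Section 4.2]). Let the noise have Haar eigenvectors and bounded deterministic eigenvalues, whose limiting law $\mu$ has a Hölder density. Under the regularity assumption of Theorem 3, every iterative algorithm with $t$ steps has error at least $\mathsf{mmse}(\gamma_t)-o_{\mathbb P}(1)$. Here $\gamma_0=0$ and

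$$\frac1{1+\gamma_{t+1}}=\mathcal L_\mu\Bigl(\frac1{\mathsf{dmmse}(\gamma_t)}-1\Bigr).$$

*Proof of Theorem 3.* We work with $(1+\eta)Y$ and rename $(1+\eta)\theta$ as $\theta$. Let

$$u=\mathsf{dmmse}(\gamma_*),\qquad s=\theta u,\qquad\rho=1/u-1,\qquad c=1/(\theta-s).$$

Then $cs=1/\rho$, $cs+1=c\theta$ and $\theta/c=\gamma_*$.

Let $\mu$ be the limiting spectral law of (8). It has mean zero and variance one, and $\mathcal S=\mathcal S_\mu$ satisfies $z\mathcal S=1+\mathcal S^2/(1-s\mathcal S)$. Direct substitution gives

$$(\theta+c-z)\,\mathcal S_\nu+1=\frac{c\,\mathcal S}{1-s\mathcal S}=c\bigl((1+sz)\mathcal S-s\bigr).$$

The outer expressions are the Stieltjes transforms of the two sides of

$$(\theta+c-\lambda)\,\nu(d\lambda)=c\,(1+s\lambda)\,\mu(d\lambda), \tag{19}$$

so these measures are equal.

Put $\Psi_0(\lambda)=\lambda/(\theta+c)$. By (19),

$$\int(1-\Psi_0)h\,d\nu=\frac1\rho\int\Psi_0h\,d\mu\qquad\text{whenever}\quad\int h\,d\mu=0 .$$

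This is the optimality condition for the convex problem defining $\mathcal L_\mu(\rho)$. So the linear function $\Psi_0$ is a minimizer. Taking $h=\Psi_0$ gives

$$\mathcal L_\mu(\rho)=\int(1-\Psi_0)\,d\nu=\frac c{\theta+c}=\frac1{1+\gamma_*}.$$

The law $\mu$ need not have a Hölder density. Let $\mu'$ be its free convolution with the semicircle law of variance $\eta^2$. This law has compact support and a Hölder density [4].

There is a subordination function $w$ with $\mathcal S_{\mu'}=\mathcal S_\mu\circ w$. Moreover, $1/(w(z)-\lambda)$ is the Stieltjes transform of a Markov kernel $\mathsf K(\lambda,\cdot)$ [5]. The measure $\nu'$ associated with $\mu'$ satisfies $\mathcal S_{\nu'}=\mathcal S_\nu\circ w$. Thus $\mu'=\mu\mathsf K$ and $\nu'=\nu\mathsf K$.

If $\Psi$ is feasible for $\mu'$, then $\mathsf K\Psi$ is feasible for $\mu$, and its objective value is no larger by Jensen's inequality. Hence $\mathcal L_{\mu'}(\rho)\ge1/(1+\gamma_*)$. Both $\mathcal L_{\mu'}$ and $\mathsf{dmmse}$ are non-increasing. By induction, the recursion of Fact 2 for $\mu'$ satisfies $\gamma_t\le\gamma_*$ for all $t$.

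Finally, let $(1+\eta)W$ have Haar eigenvectors, with the quantiles of $\mu'$ as eigenvalues. Concentration on the sphere gives $\|W_i\|^2\to(1+\eta^2)/(1+\eta)^2<1$ in probability, uniformly in $i$. So $W\in\mathcal W_N$ with probability tending to one, and Fact 2 gives the stated bound. ∎
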